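\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\eps{\varepsilon}
\def\RR{\mathbb R}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\GG{\mathsf G}
\def\MM{\mathsf M}
\def\DD{\mathcal D}

\title{\bf Smoothness of joint probability density functions for linear outputs of lognormal diffusion problems with application to piecewise polynomial density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint probability density function (PDF) of finitely many linear outputs of a stochastic Poisson problem is shown to exist and to be a Schwartz function. The problem is posed on a bounded domain of dimension $d\ge2$ with homogeneous Dirichlet conditions. Its coefficient is $\kappa_{\min}+e^\gamma$, where $\kappa_{\min}\ge0$ and $\gamma$ is an untruncated Gaussian field from a class that contains the Mat\'ern fields of every smoothness and the field with separable exponential covariance. The deterministic source and the output functionals are sums of $L^q$ functions, $q>d$, and point masses, with no point evaluation at a point source. In this setting it is enough that the source be nonzero and the functionals be linearly independent, and both conditions are necessary. No sign, monotonicity, or nondegeneracy condition is imposed. The class of fields involves a regularity exponent $\beta>1/2$, and the conclusion is shown to fail in general for each $\beta<1/2$. Two consequences are derived. Piecewise polynomial estimators of high enough degree, which require no linear solve, converge at a rate arbitrarily close to one half in the sample size, for any fixed number of outputs. Polynomial chaos surrogates converge in total variation at nearly their mean-square rate, up to a factor equal to their degree.
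\end{abstract}

\section{Introduction}

Approximating the probability density function (PDF) of an output of a model with random input is one of the basic tasks of uncertainty quantification; see, e.g., \cite{BLOP,CG,CGW,DFS,GKSr,GNR,Sagiv}. The standard model is the stochastic Poisson problem
\begin{equation}\label{pde}
-\nabla\cdot(\kappa\nabla u)=g_0\ \text{ in } D\subset\RR^d,\qquad u=0\ \text{ on }\partial D,\qquad \kappa=\kappa_{\min}+e^{\gamma},
\end{equation}
where $\gamma$ is a Gaussian random field. The output of interest is a vector
\begin{equation}\label{output}
{\bm Y}=\big(\langle g_1,u\rangle,\ldots,\langle g_m,u\rangle\big)
\end{equation}
of weighted averages or point values of $u$. Capodaglio and Gunzburger \cite{CG} approximate PDFs by combinations of hat functions whose coefficients are sample averages. Their convergence theorem requires a $C^2$ PDF that vanishes on the boundary of the sample domain. When they turn to \eqref{pde}, the smoothness of the PDF is inferred from a plot. Smoothness of the PDF is also a hypothesis in the analysis of quasi-Monte Carlo kernel estimators \cite{BLOP} and of multilevel estimators \cite{GNR}.

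Smooth dependence of ${\bm Y}$ on $\gamma$ does not provide this regularity. Even the square of a Gaussian variable has an unbounded PDF, because of its critical point. For this reason, critical points are usually excluded. The multivariate convergence results for surrogates in \cite{DFS,Sagiv} assume that the gradient of the output is bounded away from zero. Conditioning and preintegration \cite{GKSl,LPB} rely on integrating out a suitable input, typically one in which the output is monotone. The work closest to ours is that of Gilbert, Kuo, and Srikumar \cite{GKSr}, who treat a scalar output of a lognormal problem with finitely many parameters. They obtain monotonicity from a random source that has a strictly positive mode. For a deterministic source they observe that a constant mode of $\gamma$ can play the same role, and they leave the general case as a direction for future research.

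For \eqref{pde}, critical points do occur. The derivative of $\langle g_1,u\rangle$ with respect to $\gamma$ is $-e^\gamma\nabla u\cdot\nabla v$, where the adjoint state $v$ solves \eqref{pde} with source $g_1$. If $g_0$ and $g_1$ are the Laplacians of two bump functions with disjoint supports, this derivative vanishes identically at $\gamma=0$. Malliavin calculus tolerates critical points, provided that the probability of the derivative being smaller than $\eps$ decays faster than every power of $\eps$. It has been used to prove the existence or smoothness of densities for evolution equations with random forcing or a random potential \cite{BP,CFG,GH,MN}. In \eqref{pde} the noise acts only through the product $\nabla u\cdot\nabla v$, so one must first show that there is a place where neither gradient is small. This is a question of quantitative unique continuation. The deterministic theory in general dimension assumes Lipschitz coefficients \cite{LM}, and unique continuation can fail for H\"older matrix coefficients when $d\ge3$ \cite{Miller}. Fields with exponential covariance are H\"older continuous only with exponents below $1/2$.

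We prove that the output PDF is nevertheless smooth. Let $d\ge2$ and let $\gamma$ satisfy conditions (A1)--(A3) of Section \ref{setting}. These hold for all Mat\'ern fields and for the untruncated field with the covariance used in \cite{CG}. Let each $g_k$ be the sum of an $L^q$ function, $q>d$, and finitely many point masses, with no point evaluation at a point source. Theorem \ref{main} states that
\begin{quote}
{\em ${\bm Y}$ has a PDF in the Schwartz class if and only if $g_0\ne0$ and $g_1,\ldots,g_m$ are linearly independent.}
\end{quote}
For example, the values of $u$ at any $m$ distinct points have a $C^\infty$ joint PDF for every nonzero source in $L^q$. We are not aware of an earlier result that gives even a bounded PDF in this generality, for any $m$.

The main step is Lemma \ref{propagation}, which shows that the field of a dipole is very unlikely to be small at many distant points. If it is small there, it must drop along chains of balls leading to those points. We perturb $\gamma$ in many of these balls at once, and bound the joint probability of the drops by a determinant estimate. The number of balls is unbounded as $\eps\to0$. The proof works because this number is at most a power of $\log(1/\eps)$ with exponent less than one. Three of the devices are borrowed. Counting greedy steps by means of Borell's inequality follows Cass, Litterer, and Lyons \cite{CLL}. Replacing a map by its Taylor polynomial in order to count preimages is in the spirit of Yomdin \cite{Yomdin}. The selection of points at which a function is doubling is Hofer's lemma \cite{HV}.

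The rest of the paper is organized in five sections. Section \ref{setting} describes the setting, and Section \ref{smooth} proves the main theorem. Section \ref{sharp} shows that the exponent $1/2$ in (A3) cannot be lowered. Section \ref{appl} applies the theorem to piecewise polynomial estimators and to polynomial chaos surrogates. Open questions are collected in Section \ref{concl}.

\section{Linear outputs of a stochastic Poisson problem}\label{setting}

Let $D\subset\RR^d$, $d\ge2$, be bounded, open, and connected. Let $\kappa_{\min}\ge0$ and $d<q<\infty$. Each of $g_0,\ldots,g_m$ is the sum of a function in $L^q(D)$ and a finite linear combination of Dirac masses at points of $D$. We assume that no atom of $g_0$ is an atom of any of $g_1,\ldots,g_m$, and we let $\Sigma$ denote the finite set of all the atoms. For a unit vector $\xi\in\RR^m$, we let $v_\xi$ denote the solution of \eqref{pde} with source $g_\xi=\sum_{k=1}^m\xi_kg_k$.

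For $0<\alpha<1$, let $\|\cdot\|$ denote the norm of $C^\alpha(\overline D)$, and let $X$ be the closure in this norm of the restrictions of smooth functions. The scaled H\"older seminorm on the open ball $B(z,r)$ is
$$
\omega(h;z,r)=r^\alpha\sup\Big\{\frac{|h(x)-h(x')|}{|x-x'|^\alpha}\ :\ x\ne x'\in B(z,r)\cap D\Big\}.
$$
We make the following assumptions on the field.
\begin{itemize}
\item[(A1)] $\gamma$ is a Gaussian random element of $X$, with Cameron--Martin space $H$.
\item[(A2)] There is an integer $s$ such that every $h\in C_c^\infty(D)$ belongs to $H$ and satisfies $\|h\|_H\le C\|h\|_{C^s}$.
\item[(A3)] There is $\beta>1/2$ such that, for every $c>0$,
\begin{equation}\label{A3}
\int_S\omega(h;z,r)^2\,|dz|\le C_c\,r^{2\beta}\|h\|_H^2\qquad\text{for all } h\in H,\ 0<r\le1,
\end{equation}
whenever $S\subset D$ is a segment whose unit direction has all its components of modulus at least $c$.
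\end{itemize}
Condition (A2) says that the medium can be perturbed locally. Condition (A3) concerns $H$, whose elements are smoother than the sample paths; it holds, for instance, if $H$ embeds in $C^\beta(\overline D)$ with $\beta\ge\alpha$ and $\beta>1/2$. The assumptions persist when $\alpha$ is decreased or $\beta$ is moved toward $1/2$. We therefore take $\alpha\le1-d/q$ and $\beta<1$.

The first lemma shows that the usual fields are covered.

\begin{lemma}\label{fields}
Let $\gamma$ have a H\"older continuous mean and either a Mat\'ern covariance with smoothness $\nu>0$ or the covariance $\sigma_\gamma^2\exp(-\sum_i|x_i-x_i'|/L)$ with $\sigma_\gamma,L>0$. Then {\rm(A1)--(A3)} hold for all small $\alpha$.
\end{lemma}
\begin{proof}
Kolmogorov's criterion gives (A1). The space $H$ consists of the restrictions to $D$ of $H^{\nu+d/2}(\RR^d)$ in the first case and of $H^1(\RR)^{\otimes d}$ in the second, with a norm equivalent to the quotient norm. This gives (A2). To prove (A3) we may work with $h$ of norm one on $\RR^d$.

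In the Mat\'ern case, fix $\alpha<\nu'<\min(\nu,1/2)$. Let $h=\sum_{k\ge0}h_k$ be a Littlewood--Paley decomposition, so that $\|h_k\|_{L^2}\le C2^{-k(\nu'+d/2)}$. Because $h_k$ is reproduced by convolution with a Schwartz function at scale $2^{-k}$,
$$
\sup_{B(z,r)}\big(|h_k|+2^{-k}|\nabla h_k|\big)^2\le C2^{kd}\int|h_k(y)|^2\big(1+2^k\operatorname{dist}(y,B(z,r))\big)^{-2}dy .
$$
The integral of the right-hand side over $z\in S$ is at most $C(r+2^{-k})2^{-2k\nu'}$. Hence
$$
\|\omega(h;\cdot,r)\|_{L^2(S)}\le C\sum_k\min\{2^kr,(2^kr)^\alpha\}(r+2^{-k})^{1/2}2^{-k\nu'}\le Cr^{1/2+\nu'}.
$$

In the second case, the functions $\Phi_i(t)=\sup_{x_i=t}|\partial_ih(x)|$ are bounded in $L^2(\RR)$, because $H^1(\RR)^{\otimes(d-1)}$ embeds in $L^\infty$. Changing one coordinate at a time gives, for $\alpha\le1/2$,
$$
\omega(h;z,r)^2\le Cr\sum_i\int_{|t-z_i|<r}\Phi_i(t)^2\,dt.
$$
Along $S$ each coordinate $z_i$ moves with speed at least $c$. The integral over $S$ is therefore at most $Cr^2/c$.
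\end{proof}

We next record the deterministic regularity that is needed. Let $\mathcal U$ be the set of complex $\gamma\in C^\alpha(\overline D)$ with $\sup|\operatorname{Im}\gamma|<1$. For a vector field $\mu\in L^2(D)^d$, let $T\mu=\nabla w$, where $w\in H_0^1(D)$ solves
$$
\int_D\kappa\nabla w\cdot\nabla\varphi=\int_D\mu\cdot\nabla\varphi\qquad\text{for all }\varphi\in H^1_0(D).
$$
We use the interior Schauder estimate \cite[Chapter 5]{GM}, \cite[Section 8.11]{GT} in the following form. Suppose that $-\nabla\cdot(\kappa\nabla w)=g$ in $B=B(z,r)$, and that $\omega(\log\kappa;z,r)$ is at most $1$ if $\kappa$ is real, or at most a small constant if $\kappa$ is complex. Then, with $C$ independent of $\kappa$ and $r$,
\begin{equation}\label{schauder}
\sup_{B(z,r/2)}|\nabla w|+\omega(\nabla w;z,r/2)\le C\Big(r^{-d-1}\inf_{t}\|w-t\|_{L^1(B)}+\frac{r^{1-d/q}}{|\kappa(z)|}\|g\|_{L^q(B)}\Big).
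\end{equation}
The first term on the right is at most $Cr^{-d/2}\|\nabla w\|_{L^2(B)}$. When $g=0$, the constant depends only on $d$ and $\alpha$.

\begin{lemma}\label{regularity}
For $\gamma\in\mathcal U$, there is a matrix kernel $\GG(x,y)$, $x\ne y$, such that $T\mu(x)=\int\GG(x,y)\mu(y)\,dy$ when $\mu$ has compact support in $D\setminus\{x\}$. Each column of $\GG(\cdot,y)$ is the gradient of a solution of the homogeneous equation in $D\setminus\{y\}$. The following quantities are bounded by $Ce^{C\|\gamma\|}$:
\begin{itemize}
\item[--] $|{\bm Y}|$, and the $C^\alpha$ norms of $\nabla u$ and $\nabla v_\xi$ on a compact subset of $D\setminus\Sigma$;
\item[--] $|x-y|^d|\GG(x,y)|$ on a compact subset of $D\times D$, and the $C^\alpha$ norm of $\GG$ on such a set if it avoids the diagonal.
\end{itemize}
The output ${\bm Y}$ and the point values of $\nabla u$, $\nabla v_\xi$, and $\GG$ are holomorphic on $\mathcal U$. Let $W$ be $\nabla u$, $\nabla v_\xi$, or a column of $\GG(\cdot,y)$. If $h\in C_c^\infty(D)$ vanishes near the poles involved and, for the first identity, near $x$, then
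\begin{equation}\label{deriv}
\partial_hW(x)=-T(e^\gamma hW)(x),\qquad \partial_h(\xi\cdot{\bm Y})=-\int_De^\gamma h\,\nabla u\cdot\nabla v_\xi .
\end{equation}
\end{lemma}
\begin{proof}
In this proof, ``bounded'' means bounded by $Ce^{C\|\gamma\|}$. We have $\operatorname{Re}\kappa\ge e^{-\|\gamma\|}/2$, so the solution operator from $H^{-1}$ to $H^1_0$ is bounded, symmetric, and holomorphic. Because $|e^\gamma/\kappa|\le1$, estimate \eqref{schauder} applies on all balls of radius at most $c(1+\|\gamma\|)^{-1/\alpha}$. Hence the solution operator is bounded from $L^q$ to $C^{1,\alpha}_{loc}$. By duality, the solutions with mollified Dirac data converge in $L^{q/(q-1)}(D)$. By \eqref{schauder}, they converge in $C^{1,\alpha}$ away from the atom. This defines $u$, $v_\xi$, and ${\bm Y}$, and proves their bounds.

Now take disjoint balls $B(x,r)$ and $B(y,r)$ with such a radius. By \eqref{schauder}, $T$ maps $L^2(B(x,r))$ to $L^\infty(B(y,r/2))$. By symmetry, it maps $L^1(B(y,r/2))$ to $L^2(B(x,r))$, and hence, by \eqref{schauder} again, to $C^\alpha(B(x,r/2))$. Each use of \eqref{schauder} costs a factor $r^{-d/2}$. This gives the kernel, its size, and its H\"older continuity in $x$; continuity in $y$ follows by symmetry. All the quantities are locally uniform limits of holomorphic functions of $\gamma$, and so are holomorphic. The identities \eqref{deriv} follow by differentiating the weak formulation with mollified data and passing to the limit.
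\end{proof}

\section{Smoothness of the output PDF}\label{smooth}

Throughout this section (A1)--(A3) hold. Fix $b$ with $1/2<b<\beta$, and fix $C_0$ with $\PP(\|\gamma\|\le C_0)\ge1/2$. For small $\eps>0$, set
$$
\ell=\log(1/\eps),\qquad R=\ell^{\,b},\qquad \Omega_\eps=\big\{\zeta+\bar h\ :\ \zeta\in X,\ \|\zeta\|\le C_0,\ \|\bar h\|_H\le R\big\}.
$$
Borell's inequality \cite[Section 4.3]{Bogachev} gives $\PP(\gamma\notin\Omega_\eps)\le e^{-R^2/2}$, which is $O(\eps^p)$ for every $p$. We may therefore always assume that $\gamma\in\Omega_\eps$. Then $\|\gamma\|\le CR$, and all the bounds in Lemma \ref{regularity} are $\eps^{-o(1)}$. The symbol $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly in $\gamma\in\Omega_\eps$ and in the points and unit vectors under consideration.

Fix a smooth $\psi\ge0$ with integral one and support in the unit ball, and let $\psi_{z,\tau}=\tau^{-d}\psi((\cdot-z)/\tau)$. By (A2),
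\begin{equation}\label{bump}
\|\psi_{z,\tau}\|_H\le C\tau^{-d-s}.
\end{equation}

\subsection{Simultaneous local perturbations}

The first lemma turns a lower bound for a Jacobian determinant into an upper bound for a probability. It is important that the number of functionals may grow as $\eps\to0$.

\begin{lemma}\label{jacobian}
Let $\eps$ be small and $1\le k\le\ell$. Let $F_1,\ldots,F_k$ be holomorphic on $\mathcal U$, real on $X$, and bounded by $1/\eps$ on the complex unit ball about each point of $\Omega_\eps$. Let $h_a\in H$ and $\delta_a\ge\eps$ for $1\le a\le k$, and let $\Delta>0$. Then
$$
\PP\Big(\gamma\in\Omega_\eps,\ |F_a|\le\delta_a\text{ for all }a,\ |\det(\partial_{h_{a'}}F_a)|\ge\Delta\Big)\le\frac{\ell^{Ck}}{\Delta}\prod_{a=1}^k\delta_a\|h_a\|_H,
$$
where $C$ depends only on the law of $\gamma$.
\end{lemma}
\begin{proof}
We may assume that the $h_a$ are linearly independent and that $\Delta'=\Delta/\prod_a\|h_a\|_H\ge\eps^k$, since otherwise there is nothing to prove. Let $\hat h_1,\ldots,\hat h_k$ be an $H$-orthonormal basis of their span. Write $\gamma=\gamma^\perp+\sum_at_a\hat h_a$, where $t$ is a standard Gaussian vector independent of $\gamma^\perp$, and condition on $\gamma^\perp$. By Hadamard's inequality, $|\det\nabla_tF|\ge\Delta'$ on the event.

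Let $t^0$ be a point of the event. Because $H$ embeds in $X$, the $F_a$ are holomorphic and bounded by $1/\eps$ on a complex Euclidean ball $|t-t^0|<c$, with $c$ independent of $k$. Partition $\RR^k$ into cubes of side $c/(4k)$. On the cube containing $t^0$, Cauchy's estimates give $|\nabla F_a|\le C/\eps$. They also show that the Taylor polynomial $P_a$ of degree $n$ at $t^0$ approximates $F_a$ and its gradient to within $C2^{-n}/\eps$. The two Jacobian determinants then differ by at most $k(C/\eps)^k2^{-n}$. For $n=\lceil C'k\ell\rceil$, the part of the event in this cube therefore lies in
$$
E=\big\{t\ :\ |P_a(t)|\le2\delta_a\text{ for all }a,\ |\det\nabla P(t)|\ge\Delta'/2\big\}.
$$
By B\'ezout's theorem, $P$ takes each value at most $n^k$ times on $E$. The area formula gives $|E|\le2n^k\prod_a(4\delta_a)/\Delta'$. The maxima of the Gaussian density over all the cubes sum to at most $(Ck)^k$. Since $k\le\ell$, the result follows.
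\end{proof}

For $\kappa=1$ and $D=\RR^d$, the kernel of $T$ is $\mathsf S(x-y)$, where
$$
\mathsf S(z)=\frac{1}{|S^{d-1}|\,|z|^d}\Big(I-d\,\frac{zz^T}{|z|^2}\Big).
$$
The matrix in parentheses has eigenvalues $1$ and $1-d$, and $d\ge2$. Thus, for $0<|z|\le4t$ and every unit vector ${\bm p}$, there is a coordinate vector $e$ such that
\begin{equation}\label{cd}
t^d\,|e\cdot\mathsf S(z){\bm p}|\ge c_d:=4^{-d}d^{-1/2}|S^{d-1}|^{-1}.
\end{equation}
The next lemma shows that perturbations in disjoint balls nearly decouple, regardless of the number of balls and of the contrast of $\kappa$ between them. For a vector measure $\mu$ we write $T\mu(x)=\int\GG(x,y)\,d\mu(y)$.

\begin{lemma}\label{decouple}
For every $\lambda>0$ there are $\theta\in(0,1/8)$ and $\eta\in(0,1)$, depending only on $\lambda$, $d$, and $\alpha$, with the following property. Let $\gamma$ be real, and let $Q_a=B(z_a,\rho_a)\subset D$ be finitely many disjoint balls with $\omega(\log\kappa;z_a,\rho_a)\le\eta$. Let $|e_a|\le2$, and let $\mu_a$ be a vector measure of total variation at most $2$ supported in $\{\theta\rho_a\le|y-z_a|\le4\theta\rho_a\}$. Set $n_a=\kappa(z_a)(\theta\rho_a)^d$. Then the matrix
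$$
\MM_{aa'}=\sqrt{n_an_{a'}}\;e_a\cdot T\mu_{a'}(z_a)
$$
differs by at most $\lambda$, in operator norm, from the diagonal matrix with entries
$$
(\theta\rho_a)^d\,e_a\cdot\int\mathsf S(z_a-y)\,d\mu_a(y).
$$
\end{lemma}
\begin{proof}
By continuity of the kernels, we may assume that the $\mu_a$ have smooth densities. Give $H^1_0(D)$ the energy norm $\|\varphi\|_\kappa^2=\int\kappa|\nabla\varphi|^2$, and let $V$ be the orthogonal complement of $\bigoplus_aH^1_0(Q_a)$. Each $\varphi\in V$ solves the homogeneous equation in every $Q_a$. By \eqref{schauder},
\begin{equation}\label{harm}
\sum_an_a\sup_{B(z_a,\rho_a/2)}|\nabla\varphi|^2\le C\theta^d\sum_a\int_{Q_a}\kappa|\nabla\varphi|^2\le C\theta^d\|\varphi\|_\kappa^2 .
\end{equation}
Let $\mu=\sum_at_a\sqrt{n_a}\,\mu_a$, and write $T\mu=\nabla w'+\sum_a\nabla w_a$ with $w'\in V$ and $w_a\in H^1_0(Q_a)$. By \eqref{harm},
$$
\|w'\|_\kappa^2=\int\mu\cdot\nabla w'\le C\theta^{d/2}|t|\,\|w'\|_\kappa .
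$$
A second use of \eqref{harm} gives $\sum_an_a|\nabla w'(z_a)|^2\le C\theta^{2d}|t|^2$. Hence $w'$ contributes to $\MM$ a matrix of norm at most $C\theta^d$.

The function $w_a$ solves the Dirichlet problem in $Q_a$ with datum $t_a\sqrt{n_a}\,\mu_a$, so the remaining contribution is diagonal. Rescale $Q_a$ to the unit ball and divide $\kappa$ by $\kappa(z_a)$. The logarithm of the new coefficient has $C^\alpha$ norm at most $2\eta$. Let $\theta\le|y|\le4\theta$. By Lemma \ref{regularity} on the unit ball and the Schwarz lemma, the local kernel at $(0,y)$ differs by at most $C_\theta\eta$ from that of the Dirichlet Laplacian. The latter differs from $\mathsf S(-y)$ by at most $C$, because the regular part of the Green function of the ball is smooth. The total error is at most $C\theta^d+C_\theta\eta$. Choose first $\theta$ and then $\eta$.
\end{proof}

From now on, $\theta$ and $\eta$ are the constants given by Lemma \ref{decouple} for $\lambda=c_d/4$.

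\subsection{Propagation through the random medium}

In the next lemma, the exponent grows linearly with the number of observation points. Its slope does not depend on the number of dipoles or on the geometry.

\begin{lemma}\label{propagation}
There is $c_1>0$, depending only on $d$ and $\alpha$, with the following property. Let $K\subset D$ be compact, $\varsigma>0$, and $N,J\ge1$. Let $x_1,\ldots,x_N,y_1,\ldots,y_J\in K$ have mutual distances at least $\varsigma$, let $({\bm p}_1,\ldots,{\bm p}_N)$ be a unit vector of $\RR^{dN}$, and set $W=\sum_i\GG(\cdot,x_i){\bm p}_i$. Then
$$
\PP\Big(\max_j|W(y_j)|\le\eps\Big)\le C\eps^{c_1J}\qquad\text{for all }\eps>0,
$$
where $C$ may depend on $K,\varsigma,N,J$ but not on the points or on the ${\bm p}_i$.
\end{lemma}
\begin{proof}
Let $\eps$ be small, and let $\gamma\in\Omega_\eps$ satisfy $\max_j|W(y_j)|\le\eps$. We show that $\gamma$ lies in one of $\eps^{-o(1)}$ events of the type considered in Lemma \ref{jacobian}. Choose $i$ that maximizes $|{\bm p}_i|\kappa(x_i)^{-1/2}$, and set
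$$
x=x_i,\qquad \sigma=\ell^{-2/\alpha},\qquad \tau=\sigma^3.
$$

{\em Step 1: chains of balls.} There is $c_*\in(0,1)$, depending only on $D,K,\varsigma,N,J$, and there are polygonal paths $P_j$ from $y_j$ to $x$, such that:
\begin{itemize}
\item[--] each path has at most $1/c_*$ segments, all admissible in (A3) with $c=c_*$;
\item[--] each path stays at distance at least $c_*$ from $\partial D$ and from the other poles $x_{i'}$;
\item[--] $|z-z'|\ge c_*(|z-x|+|z'-x|)$ whenever $z$ and $z'$ lie on different paths.
\end{itemize}
Indeed, because $D$ is connected and $d\ge2$, a compactly supported diffeomorphism of $D$ moves all the points into a ball, with no three on a line. The preimages of the straight segments are smooth arcs that avoid the other poles and meet only at $x$, with distinct tangents. Inscribe fine polygons in these arcs and move their interior vertices into general position. The three properties, with a smaller constant, survive small motions of the points. The set of configurations is compact, so $c_*$ can be chosen uniformly.

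Fix $r_0\le c_*/2$ with $C_0(2r_0)^\alpha\le\eta/2$, and define
$$
r(z)=\sup\{r\le r_0:\omega(\log\kappa;z,r)\le\eta\},\qquad\rho(z)=\tfrac14\min\{r(z),\,c_*|z-x|\}.
$$
Because $\omega$ is monotone under inclusion of balls, $r(\cdot)$ is $1$-Lipschitz, and so $\rho$ is $\frac14$-Lipschitz. Also $r(z)\ge cR^{-1/\alpha}\ge\sigma$.

On the path $P_j$, set $z_0=y_j$. As long as $|z_n-x|>\sigma$, let $z_{n+1}$ be the last point of the path at distance $2\theta\rho(z_n)$ from $z_n$. We have $\rho(z_n)\ge c\sigma$, so the construction stops, at a point $z_L$ with $\sigma/2\le|z_L-x|\le\sigma$. Let $B_n=B(z_n,\rho(z_n))$ for $n<L$. These balls contain no pole, and balls on different paths are disjoint. On one path, $|z_{n'}-z_n|\ge2\theta\rho(z_n)$ for $n'>n$, and balls that intersect have radii within a factor $5/3$ of each other. By volume counting, each ball meets fewer than $\chi$ others, where $\chi$ depends only on $d$ and $\theta$. The balls on a path can therefore be split into $\chi$ classes of disjoint balls.

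{\em Step 2: the cost of a chain.} A perturbation of $\gamma$ changes $\log\kappa$ with the factor $e^\gamma/\kappa$, which can be small if $\kappa_{\min}>0$. We account for this by the weights $A_n=1+\sup_{B_n}\log(\kappa e^{-\gamma})\ge1$, and claim that
\begin{equation}\label{cost}
\sum_{n<L}A_n\le CR^{1/\beta}=C\ell^{\,b/\beta}.
\end{equation}
Let $A(z)=1+\sup_{B(z,r(z))}\log(\kappa e^{-\gamma})$, so that $A(z)\le CR$. Between $z_n$ and $z_{n+1}$, the path contains an arc of length at least $2\theta\rho(z_n)$ that stays within that distance of $z_n$. On this arc, $\rho(z)\le2\rho(z_n)$ and $B_n\subset B(z,r(z))$. Hence
\begin{equation}\label{costint}
\sum_{n<L}A_n\le C\int_{P_j\cap\{|z-x|\ge\sigma/2\}}A(z)\Big(\frac1{r(z)}+\frac1{|z-x|}\Big)|dz| .
\end{equation}
The second term, and the points with $r(z)=r_0$, contribute at most $CR\log\ell\le CR^{1/\beta}$.

If $r(z)<r_0$, let $r$ be the power of two in $(r(z),2r(z)]$, and write $\omega(\cdot)$ for $\omega(\cdot;z,r)$. The oscillation of $\log(\kappa e^{-\gamma})$ on $B(z,r)$ is at most $2\omega(\gamma)$. Therefore
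$$
\eta<\omega(\log\kappa)\le\omega(\gamma)\sup_{B(z,r)}\frac{e^\gamma}{\kappa}\le\omega(\gamma)\min\big\{1,\ e^{2\omega(\gamma)+1-A(z)}\big\}.
$$
Thus $\omega(\gamma)>\eta$ and $A(z)\le C+3\omega(\gamma)$. Write $\gamma=\zeta+\bar h$ as in the definition of $\Omega_\eps$. Since $\omega(\zeta)\le\eta/2$, we obtain $\omega(\bar h)>\eta/2$ and $A(z)\le C\min\{\omega(\bar h),\omega(\bar h)^2\}$. By \eqref{A3} and the Cauchy--Schwarz inequality, the rest of \eqref{costint} is at most
$$
C\sum_{r\text{ dyadic}}r^{-1}\min\{Rr^\beta,\ R^2r^{2\beta}\}\le CR^{1/\beta},
$$
because $1/2<\beta<1$. This proves \eqref{cost}.

{\em Step 3: the field near the pole.} We claim that $|W(z)|\ge\eps^{o(1)}$ if $\sigma/4\le|z-x|\le2\sigma$. Let $\theta',\eta'$ be the constants of Lemma \ref{decouple} for $\lambda'=c_d/(4\sqrt N)$. Apply that lemma to the $N$ balls of radius $|z-x|/(2\theta')$ centered at the points $x_a+z-x$. Take for $\mu_a$ the mass ${\bm p}_a/|{\bm p}_a|$ at $x_a$, or zero if ${\bm p}_a=0$, and take $e_i$ from \eqref{cd}. For small $\eps$ the balls are disjoint, and $\omega(\log\kappa)\le CR\sigma^\alpha=o(1)$ on them. The numbers $t_a=|{\bm p}_a|/\sqrt{n_a}$ satisfy $t_a\le2t_i$ by the choice of $i$. Hence
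$$
\sqrt{n_i}\,|W(z)|\ge\Big|\sum_a\MM_{ia}t_a\Big|\ge c_dt_i-2\lambda'\sqrt N\,t_i=\tfrac12c_dt_i .
$$
Since $|{\bm p}_i|\ge e^{-CR}$ and $n_i\le e^{CR}$, the claim follows.

{\em Step 4: selection of the drops.} Let $\tilde z_0=y_j$, and for $n\ge1$ let $\tilde z_n$ be a point of the lattice $\tau\mathbb Z^d$ nearest to $z_n$. Set $W_n=\max\{|W(\tilde z_n)|,\eps\}$. By Lemma \ref{regularity}, $|W|\le Ce^{CR}\sigma^{-d}\le1/\eps$ at all the points used below, and this remains true on the complex unit ball about any point of $\Omega_\eps$. We have $W_0=\eps$, so Step 3 gives $\prod_{n<L}W_{n+1}/W_n\ge\eps^{-1/2}$.

Keep only the steps with $W_{n+1}>W_n$, and among these keep the class of disjoint balls with the largest product of ratios. Do this on every path, and label the selected steps by $a=1,\ldots,k$. Their balls are pairwise disjoint, and
\begin{equation}\label{drop}
\prod_{\text{selected}}\frac{W_{n+1}}{W_n}\ge\eps^{-J/(2\chi)},\qquad k\le\sum_{\text{selected}}A_n\le C\ell^{\,b/\beta}.
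\end{equation}

{\em Step 5: the determinant.} Consider the selected step $a$, from $z_n$ to $z_{n+1}$. Let $z_a^*$ maximize
$$
|W(z)|\,2^{-|z-\tilde z_{n+1}|/\sigma^2}\qquad\text{over }|z-\tilde z_{n+1}|\le4\ell\sigma^2 .
$$
Since $|W(\tilde z_{n+1})|=W_{n+1}>\eps$ and $|W|\le1/\eps$, we have $|z_a^*-\tilde z_{n+1}|\le3\ell\sigma^2=o(\sigma)$. Moreover $|W(z_a^*)|\ge W_{n+1}$, and $|W|\le2|W(z_a^*)|$ on $B(z_a^*,\sigma^2)$.

Let $\tilde z_a^*$ be a lattice point nearest to $z_a^*$, and let $h_a=\psi_{\tilde z_a^*,\tau}$. Since $\tau/\sigma^2\to0$, estimate \eqref{schauder} on $B(z_a^*,\sigma^2)$ shows that $W=W(z_a^*)+o(1)|W(z_a^*)|$ on the support of $h_a$. There we also have $\gamma=\gamma(z_a^*)+o(1)$. Thus
$$
\mu_a:=\frac{e^\gamma h_aW}{e^{\gamma(z_a^*)}|W(z_a^*)|}=h_a\Big(\frac{W(z_a^*)}{|W(z_a^*)|}+o(1)\Big).
$$
The support of $\mu_a$ lies at distance $(2\theta+o(1))\rho(z_n)$ from $\tilde z_n$. Lemma \ref{decouple} therefore applies to the balls $B(\tilde z_n,\frac34\rho(z_n))\subset B_n$. By \eqref{cd}, coordinate vectors $e_a$ can be chosen so that the diagonal entries in that lemma have modulus at least $c_d-o(1)$. All singular values of $\MM$ are then at least $c_d/2$.

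Let $F_a=e_a\cdot W(\tilde z_n)$, regarded as a function of the field with $e_a$ and $\tilde z_n$ held fixed. By \eqref{deriv},
$$
\partial_{h_{a'}}F_a=-e^{\gamma(z^*_{a'})}|W(z^*_{a'})|\,\frac{\MM_{aa'}}{\sqrt{n_an_{a'}}}.
$$
Let $\delta_a\in[W_n,2W_n)$ be $\eps$ times a power of two, so that $|F_a|\le\delta_a$. Since $n_a\le\kappa(\tilde z_n)\le e^2\kappa(z_a^*)$, we obtain from \eqref{drop}, for small $\eps$,
\begin{equation}\label{detbound}
|\det(\partial_{h_{a'}}F_a)|\ge\prod_{\text{selected}}c\,e^{-A_n}W_{n+1}\ge\eps^{-J/(3\chi)}\prod_a\delta_a .
\end{equation}

{\em Step 6: the union bound.} The conditions $|F_a|\le\delta_a$ and \eqref{detbound} are specified by $k$ and by the $k$ quadruples $(\tilde z_n,\tilde z_a^*,e_a,\delta_a)$. Each quadruple ranges over a deterministic set with at most $\ell^C$ elements, and $\|h_a\|_H\le\ell^C$ by \eqref{bump}. Because $b<\beta$, \eqref{drop} gives $\ell^{Ck}=\eps^{-o(1)}$. There are thus $\eps^{-o(1)}$ possible specifications. By Lemma \ref{jacobian}, each has probability at most $\eps^{J/(3\chi)-o(1)}$. The lemma follows with $c_1=1/(4\chi)$.
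\end{proof}

\subsection{The product of the primal and adjoint gradients}

In this subsection, $g_0\neq0$ and $g_1,\ldots,g_m$ are linearly independent. We set $a_0=1/(4+8(d+s)/\alpha)$, so that
\begin{equation}\label{a0}
1-a_0-2a_0(d+s)/\alpha=3/4 .
\end{equation}
The equation itself provides some points at which each gradient is not small.

\begin{lemma}\label{seeds}
For every $N$ there are a compact set $K\subset D\setminus\Sigma$, a number $\varsigma>0$, and deterministic sets $\mathcal N_\eps\subset K$ with $\eps^{-o(1)}$ elements, such that the following holds. If $\gamma\in\Omega_\eps$ and $w$ is $u$ or any $v_\xi$, then $|\nabla w|\ge\eps^{o(1)}$ at $N$ points of $\mathcal N_\eps$ whose mutual distances are at least $\varsigma$.
\end{lemma}
\begin{proof}
The source $g$ of $w$ is a nonzero measure. Hence it gives nonzero mass to some ball, compactly contained in $D$, whose boundary avoids $\Sigma$. Choose smooth radial approximations $\varphi_1,\ldots,\varphi_N$ of the indicator of this ball, with $\langle g,\varphi_i\rangle\ne0$ and with gradients supported in disjoint closed annuli that avoid $\Sigma$. Since $\int\kappa\nabla w\cdot\nabla\varphi_i=\langle g,\varphi_i\rangle$, each annulus contains a point at which $|\nabla w|\ge e^{-CR}$. By the H\"older bound in Lemma \ref{regularity}, this point can be taken in an $e^{-C'R}$-net of the annulus, at the cost of a factor two. The functions $\varphi_i$ chosen for $g_\xi$ also work for all nearby $\xi$, so finitely many choices cover the unit sphere.
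\end{proof}

The points for $u$ and those for $v_\xi$ may be far apart. The next lemma carries the lower bound for $\nabla u$ to at least one of any sufficiently numerous prescribed points.

\begin{lemma}\label{reach}
For every $p\ge1$ there is $J$ such that, for every compact $K\subset D\setminus\Sigma$ and every $\varsigma>0$,
$$
\PP\Big(\max_{j\le J}|\nabla u(y_j)|\le\eps\Big)\le C\eps^p
$$
uniformly over $y_1,\ldots,y_J\in K$ with mutual distances at least $\varsigma$.
\end{lemma}
\begin{proof}
Fix $N\ge2p$, and let $x_1,\ldots,x_N$ be the points given by Lemma \ref{seeds} for $u$. There are $\eps^{-o(1)}$ possibilities for them, so we may treat them as fixed. Discard $N$ of the $y_j$, including all those at distance less than $\varsigma/2$ from some $x_i$. The remaining points define a block matrix ${\bm G}=(\GG(y_j,x_i))$ whose norm is at most $\eps^{-o(1)}$ on $\Omega_\eps$.

Apply Lemma \ref{propagation}, with $\eps^{a_0}$ in place of $\eps$, to each vector of an $\eps^{2a_0}$-net of the unit sphere of $\RR^{dN}$. It follows that the least singular value of ${\bm G}$ is at least $\eps^{a_0}/2$ on $\Omega_\eps$, outside an event of probability at most
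$$
C\eps^{a_0(c_1(J-N)-2dN)}.
$$
Choose $J$ so that this exponent is at least $p+1$.

Let $h_i=\psi_{x_i,\tau}$ with $\tau=\eps^{2a_0/\alpha}$. By Lemma \ref{regularity},
$$
\partial_{h_i}\nabla u(y_j)=-e^{\gamma(x_i)}\GG(y_j,x_i)\nabla u(x_i)+O(\eps^{2a_0-o(1)}).
$$
Outside the exceptional event, this $d(J-N)\times N$ matrix therefore has least singular value at least $\eps^{a_0+o(1)}$. By the Cauchy--Binet formula, one of its $N\times N$ minors has modulus at least $\eps^{Na_0+o(1)}$. Apply Lemma \ref{jacobian} to the corresponding $N$ components of the vectors $\nabla u(y_j)$, with $\delta_a=\eps$. By \eqref{bump} and \eqref{a0}, the resulting probability is at most $\eps^{3N/4-o(1)}$. Summing over the minors and the choices of the $x_i$ completes the proof.
\end{proof}

It remains to exclude that the two gradients are nearly orthogonal wherever neither is small.

\begin{lemma}\label{product}
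For every $p\ge1$ there is a compact set $K\subset D\setminus\Sigma$ such that
$$
\sup_{|\xi|=1}\PP\Big(\max_K|\nabla u\cdot\nabla v_\xi|\le\eps\Big)\le C\eps^p .
$$
\end{lemma}
\begin{proof}
Write $v=v_\xi$. Take $J$ from Lemma \ref{reach} for the exponent $(p+1)/a_0$. Apply Lemma \ref{seeds} with $J$ points, and let $K$ be a compact neighborhood, in $D\setminus\Sigma$, of the set it provides. Apply Lemma \ref{reach}, with $\eps^{a_0}$ in place of $\eps$, to all the separated $J$-tuples in $\mathcal N_\eps$. Outside an event of probability $O(\eps^p)$, we obtain a point $y\in\mathcal N_\eps$ with
$$
|\nabla v(y)|\ge\eps^{o(1)},\qquad|\nabla u(y)|\ge\eps^{a_0}.
$$
We may treat $y$ as fixed. Let $U$ and $V$ be the unit directions of $\nabla u(y)$ and $\nabla v(y)$, and let $\varrho=\eps^{2a_0/\alpha}$. On $B(y,\varrho)$, Lemma \ref{regularity} gives
$$
\nabla u=|\nabla u(y)|(U+o(1)),\qquad\nabla v=|\nabla v(y)|(V+o(1)),
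$$
and also $\omega(\gamma;y,\varrho)=o(1)$.

Suppose that $\max_K|\nabla u\cdot\nabla v|\le\eps$. Then $U\cdot V=o(1)$. From a deterministic $(1/\ell)$-net of the unit sphere, choose a vector $e$ nearest to $(U+V)/|U+V|$; we may treat it as fixed as well. It satisfies
\begin{equation}\label{symbol}
U\cdot(I-d\,ee^T)V=-d/2+o(1).
\end{equation}
Fix an integer $k\ge2p$ and $k$ disjoint balls $B(z_a,\rho)\subset B(y,\varrho)$ with $\rho=\varrho/k$. Set
$$
F_a=\nabla u(z_a)\cdot\nabla v(z_a),\qquad h_a=\psi_{z_a+2\theta\rho e,\ \varrho/\ell}.
$$
By \eqref{deriv},
\begin{align*}
\partial_{h_{a'}}F_a&=-\nabla v(z_a)\cdot T(e^\gamma h_{a'}\nabla u)(z_a)-\nabla u(z_a)\cdot T(e^\gamma h_{a'}\nabla v)(z_a)\\
&=-e^{\gamma(y)}|\nabla u(y)|\,|\nabla v(y)|\,\frac{(\MM+\MM')_{aa'}}{\sqrt{n_an_{a'}}},
\end{align*}
where $\MM$ and $\MM'$ are matrices of the form considered in Lemma \ref{decouple}. The matrix $\mathsf S$ is symmetric. Hence, by \eqref{symbol}, the diagonal approximations of both $\MM$ and $\MM'$ have entries $2^{-d}|S^{d-1}|^{-1}(-d/2+o(1))\le-c_d$. The singular values of $\MM+\MM'$ are thus at least $c_d$, and
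$$
|\det(\partial_{h_{a'}}F_a)|\ge\eps^{ka_0+o(1)}.
$$
Since $|F_a|\le\eps$, Lemma \ref{jacobian}, \eqref{bump}, and \eqref{a0} bound the probability by $\eps^{3k/4-o(1)}$. There are $\eps^{-o(1)}$ choices of $y$ and $e$, and all the estimates are uniform in $\xi$.
\end{proof}

\subsection{The main theorem}

Let $\DD$ denote the Malliavin derivative, and $\mathbb D^\infty$ the space of random variables whose Malliavin derivatives of all orders have all moments. We use Malliavin's criterion in the following form \cite[Lemma 2.3.1 and Proposition 2.1.5]{Nualart}. Suppose that the components of ${\bm Y}$ lie in $\mathbb D^\infty$ and that
\begin{equation}\label{criterion}
\sup_{|\xi|=1}\PP\big(\|\DD(\xi\cdot{\bm Y})\|_H\le\eps\big)=O(\eps^p)\qquad\text{for every }p.
\end{equation}
Then the inverse of the Malliavin matrix $\mathsf C=(\langle\DD Y_i,\DD Y_j\rangle_H)$ has all moments, and ${\bm Y}$ has a PDF in the Schwartz class $\mathcal S(\RR^m)$.

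\begin{theorem}\label{main}
Let $D\subset\RR^d$, $d\ge2$, and $g_0,\ldots,g_m$ be as in Section \ref{setting}. Let $\kappa_{\min}\ge0$, and let $\gamma$ satisfy {\rm(A1)--(A3)}.
\begin{itemize}
\item[(i)] If $g_0\ne0$ and $g_1,\ldots,g_m$ are linearly independent, then the output \eqref{output} has a PDF $f\in\mathcal S(\RR^m)$, and $\mathsf C^{-1}$ has moments of all orders. If in addition $\kappa_{\min}>0$ and $g_0$ has no atoms, then $f\in C_c^\infty(\RR^m)$.
\item[(ii)] If $g_0=0$ or $g_1,\ldots,g_m$ are linearly dependent, then the output has no PDF.
\end{itemize}
\end{theorem}
\begin{proof}
In case (ii), ${\bm Y}$ takes its values in a hyperplane. Consider case (i). By Lemma \ref{regularity} and Cauchy's estimates, the Fr\'echet derivative of ${\bm Y}$ of order $k$ on $X$ is bounded by $C_ke^{C\|\gamma\|}$. A bounded $k$-linear form on $X$ restricts to a Hilbert--Schmidt form on $H$, with controlled norm, because its squared Hilbert--Schmidt norm is its mean square at $k$ independent centered copies of $\gamma$. Fernique's theorem now shows that the components of ${\bm Y}$ lie in $\mathbb D^\infty$.

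Fix $p$ and take $K$ from Lemma \ref{product}. Outside an event of probability $O(\eps^p)$, uniformly in $\xi$, we have $\gamma\in\Omega_\eps$ and $|\nabla u\cdot\nabla v_\xi|>\eps$ at some point $z\in K$. Let $h=\psi_{z,\tau}$ with $\tau=\eps^{2/\alpha}$. On the support of $h$, the product $\nabla u\cdot\nabla v_\xi$ varies by at most $\eps^{2-o(1)}$. Hence \eqref{deriv} and \eqref{bump} give, for small $\eps$,
$$
\|\DD(\xi\cdot{\bm Y})\|_H\ge\frac{|\partial_h(\xi\cdot{\bm Y})|}{\|h\|_H}\ge\eps^{2+2(d+s)/\alpha}.
$$
The exponent on the right does not depend on $p$, so \eqref{criterion} holds.

Finally, if $\kappa_{\min}>0$ and $g_0\in L^q(D)$, then $\|u\|_{L^\infty}\le C\|g_0\|_{L^q}/\kappa_{\min}$, with $C$ independent of the upper bound for $\kappa$ \cite[Theorem 8.16]{GT}. Thus ${\bm Y}$ is bounded and $f$ has compact support.
\end{proof}

In particular, take the source $g_0=1$, the covariance, and the spatial average used in \cite{CG}, with $\kappa_{\min}>0$ and with the Karhunen--Lo\`eve expansion left untruncated. The output PDF then satisfies the regularity hypotheses of the convergence theorem of \cite{CG} on any box that contains its support. A truncated expansion does not satisfy (A2). In Section \ref{appl}, truncation is counted as part of the error of a surrogate.

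\section{A field for which the output has no bounded PDF}\label{sharp}

The restriction $\beta>1/2$ entered through the count \eqref{cost}. It reflects a real obstruction: for smaller $\beta$, finely layered media that shield the output from the source can be too probable.

\begin{theorem}\label{counter}
Let $0<\beta<1/2$, $\kappa_{\min}\ge0$, and $D=(0,1)^d$ with $d\ge2$. Let $g_0$ and $g_1$ be the indicators of $\{x_1<1/4\}$ and $\{x_1>3/4\}$. There is a field that satisfies {\rm(A1)}, {\rm(A2)}, and \eqref{A3} with this $\beta$, and a sequence $\eps_k\to0$, such that $Y=\langle g_1,u\rangle$ obeys $\PP(|Y|\le\eps_k)\ge\eps_k^{o(1)}$. In particular, $Y$ does not have a PDF in $L^p$ for any $1<p\le\infty$.
\end{theorem}
\begin{proof}
Let $\gamma_0$ be centered with separable exponential covariance, let $Z_k$ be independent standard Gaussian variables independent of $\gamma_0$, and set
$$
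\gamma=\gamma_0+\sum_{k\ge2}2^{-k\beta}Z_k\cos(2\pi2^kx_1).
$$
The series converges in $X$ for $\alpha<\beta$, and its Cameron--Martin space embeds in $C^\beta$. Together with Lemma \ref{fields}, this gives (A1), (A2), and \eqref{A3}.

Let $L=2^k$. Consider the event that $2^{-k\beta}Z_k\in[4\log L,4\log L+1]$ and that the rest of $\gamma$ is bounded by a large fixed constant. Its probability is at least $c\exp(-CL^{2\beta}\log^2L)$. On this event, $\kappa$ is within a constant factor of $a(x_1)=\kappa_{\min}+L^{4\cos(2\pi Lx_1)}$.

Let $A=\int_0^{1/L}a^{-1}\ge c/L$. Let $\varphi(x_1)$ be continuous, vanish for $x_1\le1/4$, and satisfy $\varphi'=c'/(Aa)$ for $x_1>1/4$, where $c'>0$ is small. Then $\varphi$ increases by $c'$ over each period. Testing \eqref{pde} with $e^{2\varphi}u$ shows that $w=e^\varphi u$ satisfies
\begin{equation}\label{agmon}
\int_D\kappa|\nabla w|^2=\int_D\kappa\,\varphi'^2w^2+\int_Dg_0w .
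\end{equation}
Let $I$ be a period on a line parallel to the $x_1$ axis. On one third of $I$ we have $a\ge L^2$. Averaging over that third and using the Cauchy--Schwarz inequality gives
$$
\int_Ia\,\varphi'^2w^2\le\frac{c'^2}{A}\sup_Iw^2\le\frac{c'^2}{A}\Big(\frac6L\int_Iaw^2+2A\int_Ia|\partial_1w|^2\Big)\le Cc'^2\int_Ia\big(w^2+|\partial_1w|^2\big).
$$
Poincar\'e's inequality in $x_2$ gives $\int_Daw^2\le\int_Da|\partial_2w|^2$. For small $c'$, the first term on the right of \eqref{agmon} can thus be absorbed on the left. Since $\kappa\ge cL^{-4}$, we get $\|w\|_{L^2}\le CL^4$, and so $|Y|\le CL^4e^{-c'L/2}=:\eps_k$. Because $2\beta<1$, the probability of the event is at least $\eps_k^{o(1)}$. The last assertion follows from H\"older's inequality.
\end{proof}

\section{Application to the approximation of the output PDF}\label{appl}

In practice one samples a surrogate $\widetilde{\bm Y}$, whose error includes the truncation of the field, the spatial discretization, and any stochastic Galerkin or collocation step. Once Theorem \ref{main} is available, standard arguments convert bounds on this error into bounds for the PDF.

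\subsection{Piecewise polynomial estimators}

Let $r\ge2$ be even. On each interval $[j,j+1]$, interpolate data given on $\mathbb Z$ by the polynomial of degree $r-1$ through the $r$ nearest integers. Let $\phi$ be the $m$-fold tensor product of the cardinal function of this scheme. It is Lipschitz, piecewise polynomial, and compactly supported. Given a bin size $\delta$ and independent copies $\widetilde{\bm Y}_1,\ldots,\widetilde{\bm Y}_M$ of the surrogate, set
\begin{equation}\label{estimator}
f_{\delta,M}=\sum_{j\in\mathbb Z^m}F_j\,\phi(\cdot/\delta-j),\qquad F_j=\frac1{M\delta^m}\sum_{i=1}^M\phi(\widetilde{\bm Y}_i/\delta-j).
\end{equation}
For $r=2$ this is the estimator of \cite{CG} on a uniform grid. For every $r$ it has integral one and needs no linear solve. For $r>2$ it can take negative values; replacing it by its positive part does not increase the error below.

\begin{theorem}\label{rate}
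Under the hypotheses of Theorem \ref{main}(i), let $\EE|{\bm Y}-\widetilde{\bm Y}|\le\eps$. Then
$$
\EE\|f-f_{\delta,M}\|_{L^2(\RR^m)}\le C\big(\delta^r+M^{-1/2}\delta^{-m/2}+\eps\,\delta^{-1-m/2}\big),
$$
where $C$ depends on $r$ and on the problem, but not on $\delta$, $M$, or the surrogate. In particular, if $E=M^{-1/2}+\eps\le1$ and $\delta=E^{1/(r+1+m/2)}$, the error is at most $CE^{\,r/(r+1+m/2)}$.
\end{theorem}
\begin{proof}
Let $k_\delta(y)=\delta^{-m}\sum_j\phi(y/\delta-j)\,\phi(\cdot/\delta-j)\in L^2(\RR^m)$, so that $f_{\delta,M}$ is the sample mean of $k_\delta(\widetilde{\bm Y})$. The map $k_\delta$ is bounded by $C\delta^{-m/2}$ and has Lipschitz constant at most $C\delta^{-1-m/2}$. This bounds the sampling error and $\|\EE k_\delta(\widetilde{\bm Y})-\EE k_\delta({\bm Y})\|_{L^2}$ by the second and third terms.

The interpolation scheme reproduces polynomials of degree less than $r$. Thus $\sum_jP(y-j)\phi(y-j)=P(0)$ for every such $P$, and integration over a unit cell gives $\int P\phi=P(0)$. Consequently the local, uniformly bounded operator $f\mapsto\int k_\delta(y)f(y)\,dy$ also reproduces these polynomials. By the Bramble--Hilbert lemma, $\|f-\EE k_\delta({\bm Y})\|_{L^2}\le C\delta^r|f|_{H^r}$. The seminorm is finite by Theorem \ref{main}.
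\end{proof}

With exact samples, $r=2$ and $\delta=M^{-1/(4+m)}$ give the error $O(M^{-2/(4+m)})$. By raising the degree, every rate below the half order reported in the experiments of \cite{CG} is attained, for any fixed number of outputs.

\subsection{Polynomial chaos surrogates}

Sagiv \cite{Sagiv} asks whether the PDF of a polynomial chaos surrogate inherits its mean-square accuracy. He proves convergence rates for Legendre expansions, assuming in the multivariate case that the gradient of the output is bounded below. For \eqref{pde} we obtain such a result with no assumption on critical points. Recall that the total variation distance $d_{TV}$ is half the $L^1$ distance between the PDFs when both exist.

\begin{theorem}\label{tv}
Under the hypotheses of Theorem \ref{main}(i), let $\widetilde{\bm Y}$ be a polynomial of total degree at most $n$ in finitely many of the Karhunen--Lo\`eve variables of $\gamma$. Suppose that $(\EE|{\bm Y}-\widetilde{\bm Y}|^2)^{1/2}\le\eps\le1$. Then, for every $\lambda>0$,
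$$
d_{TV}({\bm Y},\widetilde{\bm Y})\le C_\lambda\big(n\,\eps+\eps^{1-\lambda}\big),
$$
where $C_\lambda$ does not depend on the surrogate or on its number of variables.
\end{theorem}
\begin{proof}
We use localized integration by parts, as in \cite{BC,BCP}. Let $\|\cdot\|_{k,p}$ denote the Malliavin--Sobolev norms. Set ${\bm Z}=\widetilde{\bm Y}-{\bm Y}$, ${\bm Y}_t={\bm Y}+t{\bm Z}$ for $0\le t\le1$, and $\Lambda=\operatorname{tr}\mathsf C^{-1}$. By Theorem \ref{main}, $\Lambda\in\mathbb D^\infty$.

Let $\Theta\in[0,1]$ be a smooth function of $|{\bm Z}|^2+\Lambda\|\DD{\bm Z}\|^2$ that equals one below $1/8$ and vanishes above $1/4$. Markov's inequality gives $\PP(\Theta\ne1)\le C\|{\bm Z}\|_{1,2}$. Where $\Theta\ne0$, we have $|{\bm Z}|\le1$ and $\|\DD{\bm Z}\|\le\|\DD{\bm Y}\|$, and the Malliavin matrix $\mathsf C_t$ of ${\bm Y}_t$ is at least $I/(4\Lambda)$. Define
$$
U_t=\Theta\sum_i(\mathsf C_t^{-1}{\bm Z})_i\,\DD Y_{t,i}.
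$$
Then $\|U_t\|+\|\DD U_t\|$ is bounded by $|{\bm Z}|+\|\DD{\bm Z}\|+\|\DD^2{\bm Z}\|$ times a fixed polynomial in $\Lambda$, $\|\DD\Lambda\|$, $\|\DD{\bm Y}\|$, and $\|\DD^2{\bm Y}\|$. The divergence $\DD^*$ is bounded from $\mathbb D^{1,p}(H)$ to $L^p$ for $p>1$ \cite[Section 1.5]{Nualart}. With H\"older's inequality, this gives $\EE|\DD^*U_t|\le C\|U_t\|_{1,3/2}\le C\|{\bm Z}\|_{2,2}$. For $\varphi\in C^1_b(\RR^m)$ with $|\varphi|\le1$,
$$
\EE\big[\Theta(\varphi(\widetilde{\bm Y})-\varphi({\bm Y}))\big]=\int_0^1\EE\langle\DD\varphi({\bm Y}_t),U_t\rangle_H\,dt=\int_0^1\EE[\varphi({\bm Y}_t)\,\DD^*U_t]\,dt .
$$
Hence $d_{TV}({\bm Y},\widetilde{\bm Y})\le C\|{\bm Z}\|_{2,2}$.

Let $n'=\max\{n,\lceil\eps^{-\lambda}\rceil\}$. The Wiener chaoses of order at most $n'$ contribute at most $Cn'\eps$ to $\|{\bm Z}\|_{2,2}$. The higher chaoses come from ${\bm Y}$ alone. Because its components lie in $\mathbb D^\infty$, they contribute at most $C_k(n')^{-k}$ for every $k$. Taking $k\ge1/\lambda$ completes the proof.
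\end{proof}

\section{Concluding remarks}\label{concl}

For the Dirichlet problem \eqref{pde} in dimension at least two, with a field satisfying (A1)--(A3) and data as in Section \ref{setting}, a vector of linear outputs either lies in a hyperplane or has a Schwartz PDF. The smoothness that is assumed in the analysis of density estimators is therefore a property of the untruncated model. The exponent $1/2$ in (A3) cannot be lowered; the case $\beta=1/2$ is not decided here.

The results are asymptotic, and the proof does not give usable constants for the derivatives of the PDF. Estimating their growth would show how the degree in \eqref{estimator} should increase with the sample size. Nonlinear outputs and flows driven by boundary data are not covered. Neither are fields with analytic sample paths, for which (A2) fails because the medium cannot be perturbed locally.

\end{document}
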